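# An Efficient Secret Communication Scheme That Is Exactly Optimal for Lasers and Click Detection on the Pure-Loss Bosonic Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, at every mean photon number, the secrecy capacity of the pure-loss bosonic wiretap channel when the sender uses a laser, the receiver uses a click detector, and the eavesdropper may perform any quantum measurement. On-off keying with phase-randomized pulses is exactly optimal. Given a public seed, it can be coded in quasi-linear time with semantic security. We also find the first three terms of this capacity at low photon flow, allowing dark counts or thermal noise proportional to the signal power. The second term shows that this hardware must fall short of the unrestricted secrecy capacity. With no noise and ideal detectors, one probabilistic photon-pair source reduces the relative shortfall to a power of the mean photon number. At sufficiently low photon flow, adding a shutter and photon counting removes it.

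## I. Introduction

In a wiretap channel [1], [2], a sender, Alice, transmits a message that a receiver, Bob, must decode and that an eavesdropper, Eve, must not learn. The highest rate at which both requirements can be met is the *secrecy capacity*. It was first obtained by random coding. Efficient schemes came later, notably those that combine an error-correcting code with an invertible randomness extractor [3].

The standard quantum model of an optical link is the *pure-loss bosonic wiretap channel*, whose secrecy capacity is known [4], [5]. The usual ways of reaching it need number states or a quantum decoder; see [6] for a recent efficient construction of the latter kind. Hänggi, Méndez Veiga, and Wang [7] asked what can be done with a laser and a *click detector*, that is, direct detection without photon number resolution. Their scheme combines extractors, pulse-position modulation (PPM), and Reed–Solomon codes. For uniform messages, it attains the dominant term of the secrecy capacity as the mean photon number $\mathcal E$ tends to zero. Its block length is tied to $\mathcal E$, noise is not covered, and in their numerical example no positive rate is guaranteed above $\mathcal E\approx10^{-4}$.

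We replace their first-order statement by an exact one. For the pure-loss channel, we find the best rate of a laser and a click detector at every $\mathcal E$. We attain it efficiently, for all message distributions, and with a block length that is not tied to $\mathcal E$ (Theorem 1). The only optical addition is a uniformly random phase on each pulse. We then expand the best rate up to $o(\mathcal E)$, also under noise proportional to $\mathcal E$ (Theorem 2). This improves the second term of [7] and shows that no scheme with this hardware can improve any of the three terms. Finally, for small $\mathcal E$ and no noise, we pass this limit with a photon-pair source (Theorem 3).

Classical optical wiretap channels are closely related. Degraded Poisson wiretap channels are studied in [8], [9], and on-off keying is studied numerically in [10]. In our setting Eve's output is not a degraded version of Bob's, so the converse must rule out artificial noise and time sharing as well as larger alphabets. Without an eavesdropper, the double-logarithmic loss of direct detection was established in [11], and the constant $\ln2-1$ below appears in the PPM analysis of [12].

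Several ideas in the schemes are borrowed. Phase randomization is standard in quantum key distribution [13], and its use against a passive eavesdropper is noted in [14]. Pair sources are used in [15] for key distribution with a free public channel. We have no such channel, and instead adapt the idea of Chia and El Gamal [16] of extracting a key from the channel state of one block for use in a later block.

## II. Setup and Background

Alice's mode passes through a beam splitter of transmissivity $\eta\in(1/2,1)$ whose other input is the vacuum. Bob receives the transmitted mode, and Eve, who is passive, receives the reflected mode $E$. The channel is memoryless and has no feedback. Information is measured in nats. We write
$$\bar\eta=1-\eta,\qquad \delta=2\eta-1,\qquad r=\bar\eta/\eta,\qquad L=\ln(1/\mathcal E).$$
Let $h$ be the binary entropy function and $g(x)=(1+x)\ln(1+x)-x\ln x$.

As in [7], a code may use a finite public seed $S$, and Alice has local randomness. For each message, the expected number of photons in $n$ channel uses must be at most $n\mathcal E$. A rate is achievable if the maximal error probability and the leakage
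$$\Delta=\max_{\mu,\mu'}\tfrac12\big\|\rho^{\mu}_{SE^n}-\rho^{\mu'}_{SE^n}\big\|_1$$
both vanish as $n\to\infty$. Here $\rho^\mu$ is the state given message $\mu$. This is semantic security, in its distinguishing form [3]. Our converses hold even if the power, error, and secrecy requirements are imposed only for a uniform message, as in [7].

With unrestricted hardware the secrecy capacity is [5]
$$C_{\rm s}=g(\eta\mathcal E)-g(\bar\eta\mathcal E)=\mathcal E\,[\delta L+O(1)].\tag{1}$$
The scheme of [7] uses PPM frames of length $b\approx1/(\eta\mathcal EL)$. Before finite-length penalties, its rate is
$$\frac{1-e^{-\eta b\mathcal E}}{b}\ln b-g(\bar\eta\mathcal E)=\mathcal E\,[\delta L-\eta\ln L+O(1)].\tag{2}$$

Let $C_{\rm L}$ be the secrecy capacity when Alice sends arbitrary mixtures of $n$-mode coherent states and Bob applies a click detector to each mode. Eve remains unrestricted. A laser pulse of mean photon number $a$ delivers at least one photon to Bob, respectively Eve, with probability
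$$u_a=1-e^{-\eta a},\qquad w_a=1-e^{-\bar\eta a}.$$

Suppose a binary input equals 1 with probability $p$. Suppose also that input 0 always gives output 0, while input 1 gives a nonzero output with probability $q$. The mutual information is then $\iota(p,q)=h(pq)-p\,h(q)$. Since $\partial_q\iota=p\ln\frac{1-pq}{p(1-q)}$,
$$\iota(p,q)-\iota(p,q')\ge p\,(q-q')\ln(1/p)\qquad\text{for }q\ge q'.\tag{3}$$

**Theorem 1.** *On the pure-loss channel, for every $\eta\in(1/2,1)$ and $\mathcal E>0$,*
$$C_{\rm L}=\max_{0\le p\le1,\ a\ge0,\ pa\le\mathcal E}J(p,a),\qquad J(p,a)=\iota(p,u_a)-\iota(p,w_a).\tag{4}$$
*For every block length $n$ that is a power of two, the scheme of Section III has rate at least $C_{\rm L}-O(n^{-\kappa})$, and error probability and leakage $O(2^{-n^\kappa})$. Once the code is fixed, encoding and decoding take $O(n\log^2n)$ arithmetic operations. The exponent $\kappa>0$ and the implied constants are absolute.*

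We consider two noise models. In each, $d$ is the probability that Bob's detector clicks when Alice sends the vacuum. In the *dark-count model*, independent Poisson counts of mean $-\ln(1-d)$ are added at Bob's detector. In the *thermal model*, the second beam-splitter input is thermal and contributes $\nu=d/(1-d)$ photons to Bob, and Eve also holds its purification.

**Theorem 2.** *Fix $\eta\in(1/2,1)$ and $c\ge0$, and let $d=c\mathcal E$. In both noise models, as $\mathcal E\downarrow0$,*
$$C_{\rm L}=\mathcal E\,\big[\delta\,(L-\ln L+\ln2-1)-\Pi(c)+o(1)\big],\tag{5}$$
*where*
$$\Pi(c)=\min_{s\ge1}\Big\{\delta\ln s+\eta\,g\Big(\frac{c}{\eta s}\Big)\Big\}.\tag{6}$$
*The scheme of Section III, with idle periods, attains (5) at block lengths polynomial in $1/\mathcal E$. In the dark-count model, (5) also holds if Bob resolves photon numbers.*

Note that $\Pi(0)=0$. Without noise, (5) therefore exceeds (2) by $\bar\eta\mathcal E\ln L+O(\mathcal E)$, and it falls short of (1) by a fraction of order $(\ln L)/L$.

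To close this last gap we use a *pair source*. When pumped, it emits a two-mode squeezed vacuum, so its signal and idler modes contain the same geometrically distributed number of photons. Alice sends the signal and measures the idler. She chooses when to pump, but not whether a pair appears.

**Theorem 3.** *Consider the pure-loss channel with ideal detectors and one pair source. For every $\eta\in(1/2,1)$ and all sufficiently small $\mathcal E$, the following rates are achievable with quasi-linear encoding and decoding.*

*(a) With a click detector on the idler and a click detector at Bob: a rate $\big(1-O(\mathcal E^{1-\eta})\big)C_{\rm s}$, where the implied constant depends on $\eta$.*

*(b) With both detectors resolving photon numbers, and a shutter that can block the signal once its idler has been measured: every rate below $C_{\rm s}$.*

## III. The Scheme

The scheme is built from three tools. Let $n$ be a power of two and $\epsilon_n=2^{-n^\kappa}$, where $\kappa\le1/4$ is a sufficiently small absolute constant. Let $(W_i,Y_i,E_i)$ be i.i.d., where $W_i$ has at most $\log_2n$ bits, $Y_i$ is classical, and $E_i$ is quantum. We write $|F|$ for the length of a bit string $F$.

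*Phase randomization.* Averaging $|\sqrt a\,e^{i\vartheta}\rangle$ over a uniform private phase $\vartheta$ gives a Poisson mixture of number states. On the pure-loss channel Eve's state is then diagonal in the number basis. Holding it is equivalent to knowing her photon count $Z$. Bob's clicks are unaffected.

*Polar codes.* There is a linear bijection $W^n\leftrightarrow(T,F)$ with
$$|F|\ln2\le nH(W|Y)+O(n^{1-\kappa}),\tag{7}$$
such that $W^n$ can be recovered from the *syndrome* $F$ and $Y^n$ with error probability $O(\epsilon_n)$. The bijection, its inverse, and the decoder take $O(n\log^2n)$ operations.

This is source polarization [17] with the bound of [18, Sec. IV]. That bound gives, on every binary-input symmetric channel, a polar code with gap to capacity $O(n^{-\kappa'})$ and error probability at most $n2^{-n^{\kappa'}}$, with universal constants. For a one-bit $W$, apply it to the channel $x\mapsto(x\oplus W,Y)$, whose capacity is $\ln2-H(W|Y)$. The decoder draws a uniform word with syndrome $F$. This word is $W^n$ plus an independent uniform codeword, which the decoder finds and subtracts. For several bits, treat the bit positions in turn, adding the earlier ones to the side information. The chain rule gives (7), and taking $\kappa<\kappa'$ absorbs the remaining factors.

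*Extractor and its inverter.* Split $T=(T_1,T_2)$ with $|T_1|=\ell$. For a uniform binary Toeplitz matrix $G$, set [19]
$$\mathrm{Ext}(T,G)=T_1\oplus GT_2,\qquad \mathrm{Inv}(M,G,R)=(M\oplus GR,\ R).$$
The extractor is two-universal, and both maps are computed by fast convolution. There is an absolute constant $c_0$ with the following property. For any bijection $W^n\leftrightarrow(T,F)$, if
$$(\ell+|F|)\ln2\le nH(W|E)-c_0n^{1-\kappa},\tag{8}$$
then $\mathrm{Ext}(T,G)$ is within trace distance $O(\epsilon_n)$ of being uniform and independent of $(G,F,E^n)$.

Indeed, the quantum asymptotic equipartition property [20, Thm. 9] gives, for an $m$-bit $W$ and $n\ge\frac85\log_2(2/\epsilon^2)$,
$$H^\epsilon_{\min}(W^n|E^n)\ge nH(W|E)-O\big(m\sqrt{n\ln(2/\epsilon)}\big).$$
Revealing $F$ lowers the left side by at most $|F|\ln2$ [21]. The leftover hash lemma [22] bounds the distance by $2\epsilon+\frac12\big(2^\ell e^{-H^\epsilon_{\min}(T|FE^n)}\big)^{1/2}$, and we take $\epsilon=\epsilon_n$. These bounds do not depend on the dimension of $E$. They extend to optical modes by truncating each $E_i$, which can only increase $H(W|E)$, and then removing the truncation at fixed $n$.

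We can now give the scheme. Its parameters are a pulse probability $p$ and a pulse energy $a$. Let $W$ be uniform on $\{0,\dots,n-1\}$, and let $X=1$ if $W<\lfloor pn\rfloor$ and $X=0$ otherwise; this is Gallager's mapping [23]. Let $Y$ and $E$ be the outputs when a pulse is sent for $X=1$ and the vacuum for $X=0$. Take the polar code for $(W,Y)$ and the largest $\ell$ satisfying (8). If there is no positive such $\ell$, nothing is sent.

The seed $S=(G,B,F)$ is uniform, with $|B|=|T|$. Fixing a syndrome in advance, so that reconciliation and extraction become a channel code, follows [24].

To send an $\ell$-bit message $M$, Alice proceeds as follows:

1. Draw a uniform string $R$ and compute $T=\mathrm{Inv}(M,G,R)\oplus B$.
2. Compute $W^n$ from $(T,F)$, and $X^n$ from $W^n$.
3. In each position with $X_i=1$, send a pulse of energy $a$ with a fresh random phase. Send the vacuum elsewhere.

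Bob proceeds as follows:

1. Record the clicks $Y^n$.
2. Recover $W^n$, and hence $T$, from $(F,Y^n)$.
3. Output $\mathrm{Ext}(T\oplus B,G)$. The second part of $T\oplus B$ also gives him $R$.

## IV. Choice of Parameters and Asymptotic Analysis

Section V shows that, for any memoryless channel from $X$ to $(Y,E)$, the scheme has error probability and leakage $O(\epsilon_n)$ and
$$\text{rate}\ge I(X;Y)-I(X;E)-O(n^{-\kappa}),\qquad X\sim\mathrm{Bernoulli}(p).\tag{9}$$
Here we evaluate (9).

*No noise.* We have $I(X;Y)=\iota(p,u_a)$ and $I(X;E)=I(X;Z)=\iota(p,w_a)$. The maximum in (4) is attained, because $J\le h(p)$ and $p\le\mathcal E/a\to0$ as $a\to\infty$. A maximizer proves the achievability part of Theorem 1. By (3), the maximum is positive for every $\mathcal E>0$.

*Dark counts.* Define
$$\sigma(x,y)=(x+y)\,h\Big(\frac x{x+y}\Big)=x\,g(y/x).$$
This function is symmetric, increasing in each argument, and homogeneous of degree one. Let $Y_0$ indicate that a signal photon reaches Bob. If $\Pr[Y_0=1]=u$, then $H(Y_0|Y)=\zeta(u)$, where
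$$\zeta(u)=\sigma\big(u,(1-u)d\big),\qquad \sigma(u,d)-u\,g(d)\le\zeta(u)\le\sigma(u,d).\tag{10}$$
The lower bound follows from $\zeta(u)\ge(1-u)\sigma(u,d)$ and $\sigma(u,d)\le\sigma(1,d)=g(d)$.

Let $s$ attain the minimum in (6). Alice transmits during a fraction $1/s$ of the time, with
$$a=2/L,\qquad p=s\mathcal E/a.$$
Since $\eta^2-\bar\eta^2=\delta$,
$$\frac{u_a-w_a}a=\int_{\bar\eta}^{\eta}e^{-ta}\,dt=\delta\Big(1-\frac a2+O(a^2)\Big).\tag{11}$$
Using $I(X;Y)\ge I(X;Y_0)-H(Y_0|Y)$ with (3), (10), and (11), we obtain
$$\begin{aligned}I(X;Y)-I(X;E)&\ge p\,(u_a-w_a)\ln\frac1p-\sigma(\eta s\mathcal E,c\mathcal E)\\&=s\mathcal E\Big[\delta(L-\ln L+\ln2-1-\ln s)-\eta\,g\Big(\frac c{\eta s}\Big)+o(1)\Big].\end{aligned}$$
Dividing by $s$ gives the right side of (5). The last term of (9) is $o(\mathcal E)$ once $n\ge\mathcal E^{-2/\kappa}$.

*Thermal noise.* The thermal channel is a pure-loss channel of transmissivity $\eta'=\eta(1-d)$ followed by a quantum-limited amplifier of gain $1+\nu$ [25]. On input $|\alpha\rangle$, Bob sees no click with probability $(1-d)e^{-\eta'|\alpha|^2}$. This is the dark-count model with $\eta'$ in place of $\eta$.

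Up to an isometry, Eve holds the loss port $E_1$ and the amplifier's idler $E_2$, which are in a product state given $\alpha$. The mode $E_2$ is thermal with mean $\nu$, displaced by $\sqrt{\nu\eta'}\,\alpha^*$. Hence
$$I(X;E_2|E_1)\le I(\alpha E_1;E_2)=I(\alpha;E_2)\le g(\nu+\nu s\mathcal E)-g(\nu)\le\nu s\mathcal E\ln(1+1/\nu)=o(\mathcal E).$$
Since $\eta'=\eta-O(\mathcal E)$, the dark-count calculation again gives the right side of (5).

## V. Finite Block Length Analysis

In this section we prove (9) and give a seedless variant with explicit bounds.

*Power and probability of error.* Whatever $M$ and $R$ are, the seed makes $(T,F)$ uniform. So $W^n$ is i.i.d. uniform, the expected photon number is at most $npa$, and the polar decoder fails with probability $O(\epsilon_n)$.

*Secrecy.* Fix a message $\mu$ and split $B=(B_1,B_2)$ like $T$. Then
$$B_2=T_2\oplus R,\qquad B_1=\mathrm{Ext}(T,G)\oplus\mu\oplus GB_2.$$
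Since $R$ is uniform, $B_2$ is uniform and independent of $(T,F,G,E^n)$, whose joint state does not depend on $\mu$. By (8), replacing $\mathrm{Ext}(T,G)$ by an independent uniform string changes the state of $(S,E^n)$ by $O(\epsilon_n)$. After the replacement that state does not depend on $\mu$. Thus $\Delta=O(\epsilon_n)$.

*Rate.* By (7) and (8), the rate is at least $H(W|E)-H(W|Y)-O(n^{-\kappa})$. This is (9) with $\lfloor pn\rfloor/n$ in place of $p$. Each mutual information is a concave function of $p$ lying between $0$ and $h(p)$, so rounding changes it by at most $h(1/n)$. This proves (9).

The seed has $O(n\log n)$ bits. As in [3], it can be reused over $t$ blocks, which multiplies the error and leakage bounds by at most $t$.

*A seedless variant.* Without noise, PPM and Reed–Solomon codes already attain (5) once the phases are randomized. Let $b$ be prime, $a=b\mathcal E$, and $0\le k_0<k\le b$. As in ramp secret sharing [26], Alice forms a polynomial over $\mathbb F_b$ of degree less than $k$. Its lowest $k_0$ coefficients are uniform, and the others are the message. Its $b$ values give the pulse positions in $b$ frames of length $b$.

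Bob can interpolate from any $k$ frames with a click. Eve's state is classical. She learns the position in the frames where she receives photons, and her photon numbers per frame are independent of the polynomial. Any $k_0$ values are jointly uniform given the message. Therefore
$$\Pr(\text{error})\le\Pr[\mathrm{Bin}(b,u_a)<k],\quad \Delta\le\Pr[\mathrm{Bin}(b,w_a)>k_0],\quad \text{rate}=\frac{(k-k_0)\ln b}{b^2}.\tag{12}$$

Let $b$ be the largest prime not exceeding $2/(\mathcal EL)$, so that $a=(2+o(1))/L$. Take $k=\lfloor bu_a-b^{2/3}\rfloor$ and $k_0=\lceil bw_a+b^{2/3}\rceil$. By Hoeffding's inequality, both probabilities in (12) are at most $e^{-2b^{1/3}}$. By (11), the rate is the right side of (5) with $c=0$.

For a numerical comparison, take $\eta=0.8$, $\mathcal E=10^{-4}$, $b=4999$, $k=1434$, and $k_0=600$. The binomial means are about $1647.8$ and $475.6$, and Chernoff bounds put both probabilities below $10^{-6}$. The rate is $2.84\cdot10^{-4}$ nats, or about 47% of $C_{\rm s}$. Near this value of $\mathcal E$, the guarantee of [7] falls to zero even with leakage $0.05$.

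## VI. Optimality of the Scheme

Take any code for a laser and a click detector, with a uniform message $M$. Let $A_i=|\alpha_i|^2$ be the random intensity in mode $i$. Let Eve apply click detectors too, with outputs $Z'_i$. Fano's inequality and the continuity of conditional entropy give
$$(1-o(1))\ln|\mathcal M|\le I(M;Y^n|S)-I(M;Z'^n|S)+O(1),$$
where $\mathcal M$ is the message set. Let $i$ be a uniform index, $U=(i,S,Y^{i-1},Z'_{i+1},\dots,Z'_n)$, and $V=(U,M)$. By the Csiszár sum identity [2], the difference on the right is $n$ times
$$I(V;Y|U)-I(V;Z'|U).\tag{13}$$
Here $U-V-A-(Y,Z')$ is a Markov chain and $\mathbb EA\le\mathcal E$. It remains to bound (13).

*The region of click probabilities.* Let $\gamma(a)=(u_a,w_a)$, and for $a>0$ set
$$P=\frac1{e^{\eta a}-1},\quad Q=\frac1{e^{\bar\eta a}-1},\quad \xi_1=\frac{u_a'}{u_a}=\eta P,\quad \xi_2=\frac{w_a'}{w_a}=\bar\eta Q.$$
We have $Q>P$. Also $\xi_2>\xi_1$, because $t/(e^{ta}-1)$ decreases in $t$. So $w_a/u_a$ increases strictly from $r$ to $1$, and $(p,a)\mapsto p\gamma(a)$ is a smooth system of coordinates on the cone $\{ru<w<u\}$. The curve $\gamma$ is the graph of the convex function $1-(1-u)^r$. Hence
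$$\mathcal K=\{p\gamma(a):0\le p\le1,\ a>0\}=\{0\}\cup\{(u,w):0<u<1,\ 1-(1-u)^r\le w<u\}$$
is convex. For $z=(u,w)=p\gamma(a)\in\mathcal K$ define
$$\phi(z)=h(u)-h(w),\qquad\psi(z)=p\,\phi(\gamma(a)),\qquad\omega(z)=pa.$$
Then $\phi(z)-\psi(z)=J(p,a)$, which is nonnegative by (3).

**Lemma 4.** *On $\mathcal K$, the functions $\omega$ and $\psi$ are convex, and $\phi-\psi$ is concave.*

*Proof.* From $u_a''=-\eta u_a'$ and $w_a''=-\bar\eta w_a'$ one checks that $\gamma''=\beta_1\gamma'-\beta_0\gamma$, where
$$\beta_0=\frac{\delta\xi_1\xi_2}{\xi_2-\xi_1},\qquad\beta_1=\frac{\eta\xi_1-\bar\eta\xi_2}{\xi_2-\xi_1}.$$
Let $z=p\gamma(a)$ move at constant velocity along a segment in $\mathcal K\setminus\{0\}$; segments ending at $0$ follow by continuity along the segment. The vectors $\gamma$ and $\gamma'$ are independent, so $\ddot z=0$ gives $\ddot p=\beta_0p\dot a^2$ and $2\dot p\dot a+p\ddot a=-\beta_1p\dot a^2$. For any smooth $f$, it follows that
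$$\frac{d^2}{dt^2}\big[p\,f(a)\big]=p\dot a^2\,(f''-\beta_1f'+\beta_0f).\tag{14}$$

For $f(a)=a$, the bracket on the right of (14) is
$$\frac{\xi_1\xi_2}{\xi_2-\xi_1}\Big(\delta a-\frac\eta{\xi_2}+\frac{\bar\eta}{\xi_1}\Big)=\frac{\eta\bar\eta\,\xi_1\xi_2}{\xi_2-\xi_1}\sum_{k\ge2}\frac{a^k}{k!}\big(\eta^{k-2}-\bar\eta^{k-2}\big)\ge0.$$
Thus $\omega$ is convex.

For $f(a)=h(u_a)-h(w_a)$, use $h''(x)=-1/(x(1-x))$ and $h(x)-xh'(x)=-\ln(1-x)$. The bracket becomes $\bar\eta^2Q-\eta^2P+\beta_0\delta a$. We claim that
$$\bar\eta^2Q-\eta^2P+\beta_0\delta a\ \ge\ \frac{(\xi_2-\xi_1)^2}{Q-P}.\tag{15}$$
The right side equals $\bar\eta^2Q-\eta^2P+\delta^2PQ/(Q-P)$. So (15) is equivalent to $a\eta\bar\eta(Q-P)\ge\bar\eta Q-\eta P$. After division by $a\eta\bar\eta PQ$, this reads $\Theta(\eta a)\ge\Theta(\bar\eta a)$, where
$$\Theta(y)=(e^y-1)\Big(1-\frac1y\Big)=-1+\sum_{k\ge1}\Big(\frac1{k!}-\frac1{(k+1)!}\Big)y^k.$$
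This function is increasing for $y>0$, which proves (15). In particular, $\psi$ is convex.

Finally, write $\dot u=u_as_1$ and $\dot w=w_as_2$, so that $s_2-s_1=p\dot a(\xi_2-\xi_1)$. By the Cauchy–Schwarz inequality,
$$\frac{s_2^2}{Q+1-p}\le\frac{s_1^2}{P+1-p}+\frac{(s_2-s_1)^2}{Q-P}.$$
Together with (14) and (15), this gives
$$\ddot\phi=\frac1p\Big[\frac{s_2^2}{Q+1-p}-\frac{s_1^2}{P+1-p}\Big]\le p\dot a^2\,\frac{(\xi_2-\xi_1)^2}{Q-P}\le\ddot\psi.\qquad\blacksquare$$

*Converse for Theorem 1.* Let $z_V=\mathbb E[\gamma(A)|V]$, $z_U=\mathbb E[z_V|U]$, and $\bar z=\mathbb Ez_U$. All three lie in $\mathcal K$. The quantity (13) equals $\mathbb E\phi(z_U)-\mathbb E\phi(z_V)$. Using in turn $\phi\ge\psi$, the convexity of $\psi$, and the concavity of $\phi-\psi$,
$$\mathbb E\phi(z_U)-\mathbb E\phi(z_V)\le\mathbb E\phi(z_U)-\mathbb E\psi(z_V)\le\mathbb E(\phi-\psi)(z_U)\le(\phi-\psi)(\bar z).$$
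If $\bar z=p\gamma(a)$, the right side is $J(p,a)$. Moreover, $pa=\omega(\bar z)\le\mathbb E\,\omega(\gamma(A))=\mathbb EA\le\mathcal E$. This completes the proof of Theorem 1. $\blacksquare$

*Converse for Theorem 2.* The thermal model reduces to the dark-count model. Indeed, Bob's clicks are those of the dark-count model at intensity $(1-d)A$. Eve can attenuate $E_1$ to mean photon number $\bar\eta(1-d)A$ and discard $E_2$. We therefore treat dark counts, and we give Bob the full count $\tilde Y$. All estimates below are for small $\mathcal E$, and are uniform in the code and in $z\in\mathcal K$.

Bounding a binary entropy by its cross-entropy against $(\frac1{1+L},\frac L{1+L})$ gives
$$\sigma(x,y)\le2x\ln L+y/L.\tag{16}$$
The counts add at most $H(\tilde Y|Y)$ per channel use to $I(M;Y^n|S)$. The geometric law maximizes entropy at a given mean, so $H(\tilde Y|Y)\le\sigma(\mathbb E[\tilde Y-Y],\mathbb EY)$. Here $\mathbb EY=O(\mathcal E)$ and $\mathbb E[\tilde Y-Y]=\mathbb E[\eta A-u_A]+O(\mathcal E^2)$.

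When $\Pr[Y_0=1]=u$, we have $H(Y)=h(u)-\zeta(u)+(1-u)h(d)$. The last term is affine in $u$ and cancels in (13). Set $\chi(z)=\phi(z)-\zeta(u)$. Up to $o(\mathcal E)$, it then suffices to bound
$$\mathbb E\chi(z_U)-\mathbb E\chi(z_V)+2\ln L\;\mathbb E[\eta A-u_A].\tag{17}$$
We do so by comparing $\chi$, from above and from below, with one linear function.

*Step 1: a tangent line.* Let $f(s)=-\delta s\ln s-\sigma(\eta s,c)$, so that $-\Pi(c)=\max_{s\ge1}f(s)/s$. Let $c_*$ solve $c_*\ln(1+\eta/c_*)=\delta$. The solution exists and is unique, because the left side increases from $0$ to $\eta$. For $c>0$,
$$s\Big(\frac{f(s)}s\Big)'=-\delta+\frac cs\ln\Big(1+\frac{\eta s}c\Big)\ \ge\ -\delta+\frac{\eta c}{\eta s+c}=sf''(s).$$
So $f(s)/s$ increases up to $s_0=c/c_*$ and then decreases, and $f$ is concave on $[s_0,\infty)$. The same holds for $c=0$, with $s_0=0$. Replacing $f$ on $[0,s_0]$ by its tangent through the origin gives a concave majorant whose value at $s=1$ is $-\Pi(c)$. Its tangent at $s=1$ yields constants with
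$$f(s)\le\lambda_0+\lambda_1s\quad(s\ge0),\qquad\lambda_0\ge0,\qquad\lambda_0+\lambda_1=-\Pi(c).$$
Put $\theta=\delta-\eta\ln\eta+\bar\eta\ln\bar\eta$ and $\lambda=(\theta+\lambda_1)/\delta$, and define
$$\Gamma(u,w)=(L+\lambda)(u-w)+2(w-ru)\ln L.$$

*Step 2: the upper comparison.* We show that on $\mathcal K$,
$$\chi(z)\le\Gamma(z)+\lambda_0\mathcal E+u\,g(d).\tag{18}$$
We have $\phi(z)\le\int_w^u\ln(1/t)\,dt$. If $u>\mathcal EL$, then $w>r\mathcal EL$. The integrand is then at most $L-\ln(rL)\le L+\lambda$, and (18) follows.

If $u\le\mathcal EL$, write $u=\eta\mathcal Es$. Then
$$\begin{aligned}\phi(z)&\le L(u-w)+\int_{ru}^u\ln\frac{\mathcal E}t\,dt+\int_{ru}^w\ln\frac t{\mathcal E}\,dt\\&\le L(u-w)+\mathcal E(\theta s-\delta s\ln s)+(w-ru)\ln L.\end{aligned}$$
Subtracting $\sigma(u,d)=\mathcal E\sigma(\eta s,c)$ turns the middle term into
$$\mathcal E\big(\theta s+f(s)\big)\le\lambda_0\mathcal E+\lambda\delta\mathcal Es=\lambda_0\mathcal E+\lambda(u-w)+\lambda(w-ru).$$
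With $\lambda\le\ln L$ and (10), this gives (18).

*Step 3: the lower comparison.* We show that, for some $\Lambda=\delta(L-\ln L+\ln2-1)+\lambda_1+o(1)$ and all $z\in\mathcal K$,
$$\Gamma(z)-\chi(z)+2\big(\eta\omega(z)-u\big)\ln L\le\Lambda\,\omega(z)+d/L.\tag{19}$$
Note that $u\le\eta\omega(z)$. If $u\le\mathcal EL$, then
$$\phi(z)\ge(u-w)\ln\frac{1-u}u\ge(u-w)(L-\ln L-1).$$
By (10) and (16), the left side of (19) is at most $O(\ln L)\,\omega(z)+d/L$, which suffices.

If $u>\mathcal EL$, then $\zeta(u)\le u\,g(c/L)=o(1)\,\omega(z)$. Write $z=p\gamma(a)$ and use $\phi\ge\psi$. The left side of (19) is then at most $(\Omega(a)+o(1))\,\omega(z)$, where
$$a\,\Omega(a)=\Gamma(\gamma(a))-h(u_a)+h(w_a)+2(\eta a-u_a)\ln L.$$

Suppose first that $a\le L^{-3/4}$. Both $w_a-ru_a$ and $\eta a-u_a$ are $O(a^2)$, and
$$h(u_a)-h(w_a)=a(\theta-\delta\ln a)+O\big(a^2\ln(1/a)\big).$$
With (11), this gives
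$$\Omega(a)=\delta L+\lambda_1+\delta\Big(\ln a-\frac{La}2\Big)+o(1).$$
The bracket is largest at $a=2/L$, where it equals $\ln2-1-\ln L$.

Suppose next that $a>L^{-3/4}$. The integral in (11) decreases in $a$, so it is at most $\delta(1-L^{-3/4}/3)$. Also $h(w_a)/a\le\ln(e/w_a)=O(\ln L)$. Hence $\Omega(a)\le\delta L-\delta L^{1/4}/3+O(\ln L)$, which is smaller still. This proves (19).

*Step 4: conclusion.* Since $\Gamma$ is linear, $\mathbb E\Gamma(z_U)=\mathbb E\Gamma(z_V)$. By Lemma 4, $\mathbb E\omega(z_V)\le\mathbb EA\le\mathcal E$. Apply (18) to $z_U$ and (19) to $z_V$. Then (17) is at most
$$\lambda_0\mathcal E+\Lambda\,\mathbb E\omega(z_V)+2\eta\ln L\,\big(\mathbb EA-\mathbb E\omega(z_V)\big)+o(\mathcal E)\le(\Lambda+\lambda_0+o(1))\,\mathcal E,$$
because $\Lambda\ge2\eta\ln L$. This is (5), and Theorem 2 is proved. $\blacksquare$

Step 1 also shows that the minimizer in (6) is $s=\max\{1,c/c_*\}$. The scheme thus transmits continuously for $c\le c_*$ and in bursts for $c>c_*$. For $\eta=0.8$ the threshold is $c_*\approx1.09$.

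## VII. Closing the Gap with a Pair Source

The string $R$ in Section III reaches Bob but carries no message. With a pair source, we use it to tell Bob which pump pulses produced photons. That record then serves as a source of secret key.

*The extended scheme.* Let $X$ now switch the pump, and let $D$ be a finite record that Alice derives from her idler measurement. Given $(X,D)$, the signal is diagonal in the number basis, so Eve again holds only a count $Z$. Suppose that
$$I(X;Y)>I(X;Z),\qquad I(D;Y|X)>I(D;Z|X),\qquad H(D|X)<I(XD;Z).\tag{20}$$
We show that the rate
$$I(XD;Y)-I(XD;Z)\tag{21}$$
is achievable.

Run the scheme of Section III in blocks $j=1,\dots,n+1$, with independent seeds, messages $M_j$, and strings $R_j$. From the record $D^n$ of block $j$, Alice computes two strings:

- a polar syndrome $\Sigma_j$ for side information $(X^n,Y^n)$, of at most $nH(D|XY)+o(n)$ nats;
- a key $K_j$ of $nH(D|XZ)-o(n)$ nats, extracted with a fresh public seed.

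By (8) with an empty syndrome, $K_j$ is $O(\epsilon_n)$-close to uniform given that seed and the block's $(W^n,Z^n)$.

By the second condition in (20), $|\Sigma_j|<|K_j|$ for large $n$. The third condition is equivalent to $H(D|XZ)<I(X;Z)$, and (8) gives $|R_j|\ln2\ge nI(X;Z)-o(n)$. So $|K_j|<|R_j|$. By the first condition, Alice can send a uniform initial key $K_0$ as a secret message in $O(1)$ preliminary blocks.

Alice takes $R_1$ uniform. For $j=1,\dots,n$ she sets
$$R_{j+1}=\big((M'_j,\Sigma_j)\oplus K_{j-1},\ \text{fresh uniform bits}\big),$$
where $M'_j$ is a further message of $|K_j|-|\Sigma_j|$ bits. The rates of $M_j$ and $M_j'$ add up to at least (21) minus $o(1)$. The cost remains $O(\log^2n)$ operations per channel use.

*Probability of error.* Each block's seed makes its $W^n$ uniform, whatever $R_j$ is. The power constraint and the polar error bounds therefore apply unchanged. Bob decodes all $M_j$, $R_j$, and pump patterns. From $K_{j-1}$ and $R_{j+1}$ he obtains $(M'_j,\Sigma_j)$, then the record of block $j$, and then $K_j$. The total error probability is $O(n\epsilon_n)$.

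*Secrecy.* Fix all messages. First replace the content of the preliminary blocks by zeros, which changes Eve's state by $O(\epsilon_n)$. Now $K_0$ is used only as a one-time pad, so $R_2$ is a fresh uniform string.

Suppose that $R_1,\dots,R_{j+1}$ have been replaced by fresh uniform strings. Then $\Sigma_j$ is unused. Given the $(W^n,Z^n)$ of block $j$, that block's record affects the rest of the experiment only through $K_j$. We may thus replace $K_j$ by an independent uniform key at cost $O(\epsilon_n)$, which makes $R_{j+2}$ a fresh uniform string.

At the end of this induction, no $M'_j$ affects Eve's state, and each $M_j$ is protected as in Section V. Hence $\Delta=O(n\epsilon_n)$.

*Proof of Theorem 3(a).* Let a pump pulse produce $a=3\mathcal E^{\bar\eta}$ pairs on average. Let $p=\mathcal E/a$, and let $D$ be the idler click. Then $q=\Pr[D=1|X=1]=a/(1+a)$ and $p_D=\Pr[D=1]=\mathcal E/(1+a)$. Given $D=0$, the signal is the vacuum. Given $D=1$, a port of transmissivity $\tau$ receives a photon with probability
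$$q_\tau=\frac{\tau(1+a)}{1+\tau a}=\tau+O(a).$$

At that port, the information about $X$ is $\iota(p,qq_\tau)$. The information about $D$ given $X$ is $p\,\iota(q,q_\tau)$, and that about $(X,D)$ is $\iota(p_D,q_\tau)$. Since $q_\eta>q_{\bar\eta}$, (3) gives the first two conditions in (20). For small $\mathcal E$ we have $q>e\mathcal E^{\bar\eta}$. Using $q_{\bar\eta}\ge\bar\eta$, $p_D\le\mathcal E$, and (3),
$$H(D|X)=p\,h(q)\le p_D\ln\frac eq<p_D\bar\eta L\le\iota(p_D,q_{\bar\eta}),$$
which is the third condition. Finally,
$$\iota(p_D,q_\tau)=h\Big(\frac{\tau\mathcal E}{1+\tau a}\Big)-p_Dh(q_\tau)=g(\tau\mathcal E)-\mathcal Eh(\tau)+O(a\mathcal EL).$$
As $h(\eta)=h(\bar\eta)$, the rate (21) is $C_{\rm s}-O(a\mathcal EL)=\big(1-O(\mathcal E^{1-\eta})\big)C_{\rm s}$. $\blacksquare$

*Proof of Theorem 3(b).* Let a pump pulse produce one pair on average, so that it produces $k$ pairs with probability $2^{-k-1}$. Take $p=4\mathcal E/(1+\mathcal E)^2$. On counting $k\ge1$ idler photons, Alice opens the shutter with probability $(2\mathcal E/(1+\mathcal E))^{k-1}$. Let $D$ be the number of photons sent. Then
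$$\Pr[D=k]=\mathcal E^k/(1+\mathcal E)^{k+1},\qquad k\ge0.$$
The counts $Y$ and $Z$ are therefore geometric, with means $\eta\mathcal E$ and $\bar\eta\mathcal E$. Since $Y+Z=D$, we have $H(Y|XD)=H(Z|XD)$. So (21) equals $H(Y)-H(Z)=C_{\rm s}$.

The first condition in (20) follows from (3). Given $X=1$, the law of $D$ has mean at most one and tends to $\mathrm{Bernoulli}(1/4)$ as $\mathcal E\downarrow0$. Hence
$$I(D;Y|X)-I(D;Z|X)=p\,\big[h(\eta/4)-h(\bar\eta/4)+o(1)\big]>0.$$
For the third condition, $H(D|X)\le p\,g(1)=O(\mathcal E)$. On the other hand, (3) applied to the indicator of $D>0$ gives $I(XD;Z)\ge\bar\eta\mathcal EL/(1+\bar\eta\mathcal E)$.

To make $D$ finite, keep the shutter closed when $k$ exceeds a cutoff. This only lowers the power. Entropy on the nonnegative integers is continuous under a bound on the mean, so all the quantities above converge as the cutoff grows. $\blacksquare$

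## VIII. Concluding Remarks

For a laser and a click detector on the pure-loss channel, the best secret rate against a quantum eavesdropper is the two-parameter maximum (4), and it can be reached in quasi-linear time. At low photon flow it lies $(2\eta-1)\ln\ln(1/\mathcal E)+O(1)$ nats per photon below the unrestricted capacity. Photon number resolution at the receiver does not recover this loss, while a probabilistic pair source at the sender does.

The results have some limitations. Eve is passive, and the phase randomization is assumed perfect. The exponent $\kappa$ is small, so (12) is the more informative bound at moderate block lengths. With noise we have determined $C_{\rm L}$ only up to $o(\mathcal E)$, and only for noise proportional to $\mathcal E$. An exact formula with noise, and an extension of Theorem 3 to inefficient idler detection, are left open.
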